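\documentclass[letterpaper,10pt,conference]{ieeeconf}

\usepackage{cite}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\RH}{RH_{\infty}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{\LARGE \bf One Design Formula Attains the Worst-Case Optimal
Regular $H_\infty$ Cost over Negative Imaginary Systems of All Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the $H_\infty$ performance that can be guaranteed
for an interconnection of negative imaginary subsystems when the
controller may be redesigned for each choice of the subsystems. The
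subsystems are strictly proper and nonsingular, and may have poles at
the origin and any number of modes. The number of channels is
unrestricted, with the known dynamics and the weights repeated over the
channels. For regular frequency weights, the worst optimal cost is the
limit of a sequence of semidefinite programs. When finite, it is attained
by a single design formula, which has to be checked only on second order
subsystems with constant complex damping. For a single loop with the same
weights in each channel and no prior bound on the mass, the programs
converge at a polynomial rate and no rational formula has finite cost.
If the weights in a single loop are also constant, an undamped mass on a
spring, or a free body, is the hardest plant for both $H_\infty$ and LQG
control.
\end{abstract}

\section{Introduction}

A flexible structure has many lightly damped modes, and their number and
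frequencies are often unknown until the structure has been built. If
forces are applied at the points where positions are measured, its
transfer function is negative imaginary (NI) whatever these modes turn
out to be \cite{petersen2010}. This property is the counterpart, for
position measurements, of the positive real (PR) property \cite{anderson}.

The consequences of the NI property for stability are well understood.
Lanzon and Petersen \cite{lanzon2008} gave a DC gain test for the feedback
interconnection of stable NI systems, and undamped modes were included in
\cite{xiong2010}. Mabrok, Kallapur, Petersen and Lanzon \cite{mabrok2011}
admitted a pole at the origin, using the fact that a strictly proper
$G(s)$ is NI exactly when $sG(s)$ is PR. Free body dynamics were treated
in general in \cite{mabrok2014,lanzon2017}. A stable controller is now
known to stabilize all strictly proper NI plants if and only if it is
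strictly NI with negative definite DC gain \cite{khong2023}.

Less is known about performance. The robust performance of a given
controller under NI uncertainty is analyzed in \cite{song2012}, and
optimal control problems for passive plants are solved in
\cite{pates2022,scruggs2025}. We consider a different question: which
specifications can be promised before the modes are known, if the
controller is designed after they have been identified? The answer is the
supremum, over NI plants of every order, of the optimal $H_\infty$ cost.
As posed, this is a max--min problem over an infinite dimensional set.

An upper bound is obtained by fixing a formula which produces the
controller from the identified model. Gain scheduling
\cite{packard1994,apkarian1995} yields rational formulas, under conditions
which are only sufficient for time invariant subsystems; see
\cite{ballterhorst}. The closest earlier work is that of Helton
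\cite{helton2001}. He sought controllers $K(s,\delta(s))$ which are
analytic in an unknown stable subsystem $\delta$, and converted several
such problems into interpolation problems in two complex variables.
However, a controller designed separately for each plant need not depend
analytically, or even continuously, on the plant. Hence, the best formula
might be expected to be conservative.

In this paper, we show that it is not conservative in the worst case.
Theorem~\ref{thm:main} covers interconnections of strictly proper,
nonsingular NI subsystems with known rational dynamics, which may be
unstable or nonminimum phase. It has two restrictions. The weights must
be regular, so that every internal signal is excited and penalized. Also,
the worst case is taken over all numbers of channels, with the known data
repeated over the channels. The proof turns each infeasible linear matrix
inequality (LMI) in a certain sequence into an NI plant for which no
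controller beats the specified level by more than an arbitrarily small
amount. These plants lie in the class of \cite{mabrok2011}.

The other two theorems concern a single loop with the same weights in
each channel. For regular weights and no prior bound on the mass,
Theorem~\ref{thm:rate} gives a convergence rate for the LMIs and shows
that rational formulas give no bound at all. Theorem~\ref{thm:mode}
identifies the hardest plant for constant weights, and gives a sharp bound
on the linear quadratic Gaussian (LQG) cost which does not depend on the
number of modes.

Several tools are taken from elsewhere. The separation and realization
arguments follow Agler \cite{agler1990}; see also \cite{balltrent,bgm}.
The idea of replacing a second variable by a matrix function of the first
is used by Agler and McCarthy \cite{agler2005}. Closed loops are described
by affine equations, as in \cite{furieri2019}. The substitution of a
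strictly PR function for $s$ is studied in \cite{fernandez1999}, and our
$H_2$ estimate is a matrix form of a bound of Elliott and Jury
\cite{elliott2012}.

The remaining sections are arranged as follows.
Section~\ref{sec:prelim} formulates the problem and collects some lemmas.
Section~\ref{sec:main} contains the three theorems.
Section~\ref{sec:example} illustrates them, and
Section~\ref{sec:conclusion} lists the questions left open.

\section{Preliminaries}
\label{sec:prelim}

This section defines the plants, the design formulas and the LMIs.
We write $\RH$ for the proper, stable, real rational matrices. A function
is called real if $F(\bar s)=\overline{F(s)}$. Functions on $\re s>0$ are
also regarded as functions on the unit disc, by means of
\[
\lambda=\frac{s-\sigma}{s+\sigma},
\]
where $\sigma>0$ is fixed below. We use von Neumann's inequality in the
following form \cite{nagy}: if $f$ is a bounded analytic matrix function
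on the disc and $\|X\|<1$, then $\|[f_{ij}(X)]\|\le\|f\|_\infty$.

\begin{definition}
A square real rational matrix $Z(s)$, not necessarily proper, is PR if it
is analytic and satisfies $Z(s)+Z(s)^*\ge0$ in $\re s>0$.
\end{definition}

\begin{definition}[\cite{mabrok2014}]
A square, proper, real rational matrix $G(s)$ is NI if:
\begin{enumerate}
\item It is analytic in $\re s>0$.
\item $j(G(j\omega)-G(j\omega)^*)\ge0$ whenever $\omega>0$ and $j\omega$
is not a pole.
\item Each pole $j\omega_0$ with $\omega_0>0$ is simple, and the residue
of $jG$ there is Hermitian positive semidefinite.
\item $\lim_{s\to0}s^2G(s)$ exists and is Hermitian positive
semidefinite.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:ni}
A strictly proper real rational $G$ with $\det G\not\equiv0$ is NI if and
only if
\[
G(s)^{-1}=s^2M_G+sZ_G(s)+S_G,
\]
where $M_G,S_G\ge0$ are constant and $Z_G$ is PR and finite at $0$ and
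$\infty$.
\end{lemma}

\begin{proof}
$G$ is NI if and only if $sG$ is PR \cite{mabrok2011,mabrok2015}. This
holds if and only if $(sG)^{-1}$ is PR. Now extract the poles of this PR
matrix at $0$ and $\infty$ \cite{anderson}.
\end{proof}

The matrices $M_G$ and $S_G$ are the mass and the static stiffness seen at
the actuators. The plant has a pole at the origin exactly when $S_G$ is
singular. Otherwise, $S_G=G(0)^{-1}$.

Fix real $m_k\times m_k$ matrices $M_k,S_k\ge0$ for $k=1,\dots,l$. For
$r\ge1$, let $\cG_r$ be the set of tuples $G=(G_1,\dots,G_l)$ of strictly
proper, nonsingular NI matrices of sizes $m_kr$ with
\[
M_{G_k}\ge M_k\otimes I_r,\qquad S_{G_k}\ge S_k\otimes I_r.
\]
The choice $M_k=S_k=0$ imposes no bound. \emph{From now on, each fixed
matrix acts as its Kronecker product with $I_r$.} By Lemma~\ref{lem:ni},
$\cG_r$ consists of the strictly proper tuples of the form
\begin{equation}\label{eq:G}
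G_k=(s^2M_k+sZ_k+S_k)^{-1}
\end{equation}
in which every $Z_k(s)$ is PR.

Consider the interconnection
\begin{equation}\label{eq:loop}
\zeta=(P+B\mathbf{G}C+J_uKJ_v)\zeta+w .
\end{equation}
Here, $\zeta$ lists the internal signals and $w$ the disturbances. The
known dynamics $P(s)$ are proper and real rational, and $B,C$ are real
constant matrices. The matrix $\mathbf{G}$ is block diagonal with blocks
taken from $G_1,\dots,G_l$ in a fixed pattern, repetitions being allowed.
The matrix $J_u$ consists of distinct columns of the identity, and $J_v$
of distinct rows. We assume that the open loop is well posed and has no
direct feedthrough from control to measurement:
\[
\det(I-P(\infty))\ne0,\quad J_v(I-P(\infty))^{-1}J_u=0 .
\]
Let $E=I-P-B\mathbf{G}C$. A proper real rational controller $K$, which may
couple all the channels, is stabilizing if
\[
F=(E-J_uKJ_v)^{-1}\in\RH .
\]
Given weights $W_0,W_1,W_2\in\RH$, put $T=W_0+W_1FW_2$ and
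\[
\gamma(G)=\inf_{K\ \mathrm{stabilizing}}\|T\|_\infty,\qquad
\gamma^\star=\sup_{r\ge1}\,\sup_{G\in\cG_r}\gamma(G).
\]
The infimum of the empty set is $\infty$. The weights are \emph{regular}
if $W_1^-W_1=I$ and $W_2W_2^-=I$ for some $W_1^-,W_2^-\in\RH$.

Every closed loop satisfies
\begin{equation}\label{eq:affine}
\begin{aligned}
(I-J_uJ_u^T)(EF-I)&=0,\\
(FE-I)(I-J_v^TJ_v)&=0 .
\end{aligned}
\end{equation}
For invertible $E$, these equations say that $EFE-E=J_uQJ_v$ for some $Q$;
that is,
\begin{equation}\label{eq:FQ}
F=F_Q:=E^{-1}+E^{-1}J_uQJ_vE^{-1}.
\end{equation}
The corresponding controller is
\begin{equation}\label{eq:K}
K=Q(I+J_vE^{-1}J_uQ)^{-1}.
\end{equation}

\begin{lemma}\label{lem:rational}
Let the $G_k$ be strictly proper and real rational.
\begin{enumerate}
\item Each solution $F\in\RH$ of \eqref{eq:affine} is the closed loop of a
stabilizing controller.
\item Each real solution $F\in H_\infty$ satisfies
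$\gamma(G)\le\|W_0+W_1FW_2\|_\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
1) The matrix $E$ is biproper, so $Q$ is proper. Since $J_vE^{-1}J_u$ is
strictly proper, \eqref{eq:K} is proper. Its closed loop is $F_Q$ by the
matrix inversion lemma.

2) After clearing denominators, \eqref{eq:affine} is a linear system for
the entries of $F$ over the principal ideal domain $\RH$
\cite{vidyasagar}. In Smith form, each unknown is either free or equal to
a given rational function. These rational functions lie in $\RH$, because
there is a solution in $H_\infty$. Hence, the real $H_\infty$ solutions are
$F_0+\sum_iq_iF_i$, with finitely many fixed $F_i\in\RH$ and arbitrary
real scalars $q_i\in H_\infty$. Write $T=T_0+\sum_iq_iT_i$ accordingly.
The $T_i$ are continuous on the closed disc, so
\[
T_0(\lambda)+\sum_iq_i(\rho\lambda)T_i(\lambda)-T(\rho\lambda)\to0
\]
uniformly as $\rho\uparrow1$. Approximate each $q_i(\rho\lambda)$
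uniformly by a Taylor polynomial and apply part 1.
\end{proof}

We now treat the damping in \eqref{eq:G} as an independent variable. Write
\begin{equation}\label{eq:cayley}
Z_k=(I+X_k)(I-X_k)^{-1},
\end{equation}
and partition $X_k$ into $r\times r$ blocks $x_k^{ij}$, $1\le i,j\le m_k$.
Let $\mathbb{D}_r$ be the set of complex points $(\lambda,X_1,\dots,X_l)$
with $|\lambda|<1$ and all $\|X_k\|<1$. The inverse in \eqref{eq:G} exists
on $\mathbb{D}_r$, since $sM_k+Z_k+S_k/s$ has positive definite Hermitian
part there.

Let $\cA$ be the algebra of real formal power series in $\lambda$ and the
symbols $x_k^{ij}$. These symbols commute with $\lambda$ but not with each
other. Choose $\sigma$ so that $P$ is finite and $E$ is nonsingular at
$s=\sigma$, $Z_k=I$; every large $\sigma$ will do. Then $E$ is an
invertible matrix over $\cA$.

\begin{definition}\label{def:formula}
A matrix $F$ over $\cA$ is a \emph{formula} if its expansion in homogeneous
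terms converges locally uniformly on every $\mathbb{D}_r$ and
\[
\|F\|:=\sup_r\,\sup_{\mathbb{D}_r}\|F(\lambda,X)\|<\infty .
\]
It is a \emph{design formula} if it also satisfies \eqref{eq:affine}. Its
\emph{cost} is $\|W_0+W_1FW_2\|$.
\end{definition}

A design formula specifies a controller through
\eqref{eq:FQ}--\eqref{eq:K}. Its cost involves only \emph{constant} complex
matrices $Z_k$. When $M_k=S_k=0$, the test subsystems are thus the
integrators $Z_k^{-1}/s$. By Cauchy's estimate, the term of degree $i$ in a
formula has norm at most $\|F\|\rho^i$ when $|\lambda|,\|X_k\|\le\rho$. It
follows that products of formulas are formulas.

Next, we define the LMIs. Let $\cA_d$ be $\cA$ modulo the terms of total
degree greater than $d$. Let $b$ be the number of columns of $W_2$, and let
$\cV=\cA_d^{1\times b}$. The monomial basis identifies $\cV$ with
$\mathbb{R}^N$. For a matrix $Y$ with rows $y_i\in\cV$, viewed as
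coefficient columns $\hat y_i\in\mathbb{R}^N$, put
\[
[Y]=\sum_i\hat y_i\hat y_i^T .
\]
Set $X_0=\lambda$ and $m_0=1$. For $0\le k\le l$, let $A_k$ be the matrix of
the map $Y\mapsto X_kY$ on $\cV^{m_k}$. Let $\tr_k$ denote the sum of the
$m_k$ diagonal $N\times N$ blocks of a matrix. With
$T_Q=W_0+W_1F_QW_2$ computed in $\cA_d$, consider
\begin{equation}\label{eq:lmi}
[T_Q]+\sum_{k=0}^l\tr_k(\Delta_k-A_k\Delta_kA_k^T)\le\gamma^2[I_b].
\end{equation}
The unknowns are a matrix $Q$ over $\cA_d$ and real symmetric matrices
$\Delta_k\ge0$. Since $T_Q$ is affine in $Q$, a Schur complement makes
\eqref{eq:lmi} an LMI in $(Q,\Delta_k,\gamma^2)$. Let $\Gamma_d$ be the
infimum of the feasible $\gamma>0$. Truncating a solution shows that
$\Gamma_d\le\Gamma_{d+1}$.

\begin{lemma}\label{lem:realize}
If \eqref{eq:lmi} holds, there is a formula $T^{(d)}$ with
$\|T^{(d)}\|\le\gamma$ which agrees with $T_Q$ up to degree $d$. Its
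coefficients of degree $i$ have norm at most $2^i\gamma$.
\end{lemma}

\begin{proof}
Write each $\Delta_k$ as a sum of matrices $vv^T$ with $v\in\cV^{m_k}$.
Stack all these $v$ into a matrix $Y$, and let $\mathbf{X}$ be block
diagonal with one copy of $X_k$ for each such $v$. Then \eqref{eq:lmi}
reads
\[
[Y]+[T_Q]\le[\mathbf{X}Y]+[\gamma I_b].
\]
Hence, there is a real constant contraction $U$ such that, over $\cA_d$,
\[
\begin{bmatrix}Y\\T_Q\end{bmatrix}
=\begin{bmatrix}U_{11}&U_{12}\\U_{21}&U_{22}\end{bmatrix}
\begin{bmatrix}\mathbf{X}Y\\ \gamma I_b\end{bmatrix}.
\]
Define
\[
T^{(d)}=\gamma\big(U_{22}+U_{21}\mathbf{X}(I-U_{11}\mathbf{X})^{-1}U_{12}\big).
\]
This agrees with $T_Q$ in $\cA_d$. It is $\gamma$ times a feedback
interconnection of a contraction and a strict contraction, so its norm is
at most $\gamma$. A coefficient of degree $i$ is $\gamma$ times a sum of
products of contractions, with one product for each of the at most $2^i$
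placements of the factors $\lambda$.
\end{proof}

Let $H^2$ denote the Hardy space of $\mathbb{C}^N$-valued functions on the
disc with real Taylor coefficients.

\begin{lemma}\label{lem:lift}
Suppose that $\cV$ has an inner product for which $\|A_k\|<1$,
$0\le k\le l$. Then there are an isometry $V:\cV\to H^2$, whose values are
polynomials of degree at most $d$, and real matrix polynomials
$\Psi_k=[\psi_k^{ij}]$ with $N\times N$ blocks, such that
$\|\Psi_k\|_\infty<1$ and
\begin{equation}\label{eq:intertwine}
V^*(\lambda h)=\lambda V^*h,\qquad V^*(\psi_k^{ij}h)=x_k^{ij}V^*h
\end{equation}
for all $h\in H^2$ and $1\le k\le l$.
\end{lemma}

\begin{proof}
Use an orthonormal basis of $\cV$ and put
\[
Vy=\sum_{i=0}^d\lambda^i(I-A_0A_0^*)^{1/2}A_0^{*i}y .
\]
Since $A_0^{d+1}=0$, the sum defining $\|Vy\|^2$ telescopes to $\|y\|^2$,
and the first identity in \eqref{eq:intertwine} holds.

The commutant lifting theorem \cite{nagy} states the following. Let $\Pi$
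be the orthogonal projection onto a backward shift invariant subspace of a
vector Hardy space, and let $A$ commute with the compression of the shift
to that subspace. Then $\Pi\Psi=A\Pi$ for some $\Psi\in H_\infty$ with
$\|\Psi\|_\infty=\|A\|$. As $\lambda$ commutes with the symbols, this
applies to $A_k$ on $(V\cV)^{m_k}$ and gives the second identity.

Taking real parts of the coefficients makes $\Psi_k$ real without
increasing its norm. Only the coefficients up to degree $d$ enter
\eqref{eq:intertwine}. We may therefore replace $\Psi_k$ by a Fej\'er mean
of high order with these coefficients restored, and the norm remains below
one.
\end{proof}

\section{Main results}
\label{sec:main}

The first theorem states that, in the worst case, designing a controller
for each plant gains nothing over a single design formula.

\begin{theorem}\label{thm:main}
Consider the interconnection \eqref{eq:loop} with regular weights, and let
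$\gamma^\star$ be the worst optimal cost over all $r\ge1$. Then
\[
\gamma^\star=\inf_{F}\|W_0+W_1FW_2\|=\lim_{d\to\infty}\Gamma_d ,
\]
where $F$ ranges over the design formulas. If this value is finite, the
infimum is attained. Furthermore, $\gamma^\star$ is unchanged if the
subsystems are restricted to those with $sG_k(s)\in\RH$, whose only
possible pole in $\re s\ge0$ is a simple pole at the origin.
\end{theorem}

\begin{proof}
Let $\Gamma=\lim_d\Gamma_d$.

\emph{Step 1: The cost of any design formula $F$ is at least
$\gamma^\star$.} The equations \eqref{eq:affine} hold near the origin of
$\mathbb{D}_r$. By analytic continuation, they hold on $\mathbb{D}_r$ away
from the poles of $P$. Let $G\in\cG_r$. The matrices
$X_k(s)=(Z_k(s)-I)(Z_k(s)+I)^{-1}$ are analytic contractions in $\re s>0$.
For $\rho<1$, the function $F(\lambda,\rho X(s))$ is real, analytic and
bounded by $\|F\|$, and its weighted norm is at most the cost of $F$.

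By Montel's theorem, these functions have a locally uniform limit along a
sequence $\rho\uparrow1$. The subsystems defined by $\rho X_k(s)$ tend to
$G_k(s)$ at each $s$, because $I-X_k(s)=2(Z_k(s)+I)^{-1}$ is invertible.
So the limit satisfies \eqref{eq:affine} for $G$, and
Lemma~\ref{lem:rational} bounds $\gamma(G)$ by the cost of $F$.

\emph{Step 2: If $\Gamma<\infty$, some design formula has cost at most
$\Gamma$.} For each $d\ge1$, apply Lemma~\ref{lem:realize} with
$\gamma=\Gamma+1/d$. A subsequence of the $T^{(d)}$ converges
coefficientwise to a series $T$. By Cauchy's estimate, the convergence is
locally uniform on each $\mathbb{D}_r$. Thus, $T$ is a formula and
$\|T\|\le\Gamma$. Put
\begin{equation}\label{eq:Fd}
F^{(d)}=W_1^-(T^{(d)}-W_0)W_2^- .
\end{equation}
Up to degree $d$, this series agrees with $F_Q$. Hence, up to degree $d$,
it satisfies \eqref{eq:affine} and $T^{(d)}=W_0+W_1F^{(d)}W_2$. Each
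coefficient of these identities involves only finitely many coefficients of
$T^{(d)}$. In the limit, $F=W_1^-(T-W_0)W_2^-$ is therefore a design formula
with $W_0+W_1FW_2=T$.

It remains to prove $\Gamma_d\le\gamma^\star$. Fix
$0<\gamma'<\gamma<\Gamma_d$. We construct $G\in\cG_N$ with all
$sG_k\in\RH$ and $\gamma(G)\ge\gamma'$.

\emph{Step 3: An inner product on $\cV$.} The symmetric matrices which
dominate the left side of \eqref{eq:lmi}, for some $Q$ and some
$\Delta_k\ge0$, form a convex set. It does not contain $\gamma^2[I_b]$. So
there is a symmetric $\Omega\ne0$ such that
$\tr(\Omega\Sigma)\ge\gamma^2\tr(\Omega[I_b])$ for every $\Sigma$ in this
set. Adding large positive semidefinite matrices to $\Sigma$ shows that
$\Omega\ge0$.

Write $|Y|^2=\tr(\Omega[Y])$. Taking first one $\Delta_k$ large and of rank
one, and then all $\Delta_k$ zero, gives
\[
|X_kY|\le|Y|\quad(Y\in\cV^{m_k}),\qquad |T_Q|\ge\gamma|I_b| .
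\]
If $|I_b|=0$, the first inequality would give every monomial row seminorm
zero, so that $\Omega=0$. Hence, $|I_b|>0$.

Let $\Omega_0$ be diagonal, with entry $t^i$ at each monomial of degree
$i$, where $0<t<1/\max_km_k$. In the norm defined by $\Omega_0$, we have
$\|A_k\|^2\le m_kt<1$. Replace $\Omega$ by $\Omega+\epsilon\Omega_0$ with
$\epsilon>0$ small. This gives an inner product on $\cV$ for which all
$\|A_k\|<1$ and
\begin{equation}\label{eq:hard}
|T_Q|\ge\gamma'|I_b|\quad\text{for every }Q .
\end{equation}

\emph{Step 4: The plant.} Take $V$ and $\Psi_k$ from Lemma~\ref{lem:lift}.
Let $\alpha=E^{-1}W_2$, computed in $\cA_d$, and define
\begin{align*}
\cV_+&=\{qJ_v\alpha:\ q\text{ is a row over }\cA_d\},\\
\cM&=\{h\in H^2:\ V^*h\in\cV_+\}.
\end{align*}
The space $\cV_+$ is invariant under left multiplication by $\cA_d$. By
\eqref{eq:intertwine}, the closed subspace $\cM$ is invariant under
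$\lambda$ and every $\psi_k^{ij}$. It also contains $\lambda^{d+1}H^2$.

By the Beurling--Lax theorem \cite{nagy}, $\cM=\Theta H^2$, where $\Theta$
is $N\times N$ and unitary on the circle. Its columns are an orthonormal
basis of $\cM\ominus\lambda\cM$, so they are real polynomials. Below,
$\Theta$, $V$ and $V^*$ act separately on each component of a vector. Put
\[
X_k(\lambda)=\big[\Theta^{-1}\psi_k^{ij}\Theta\big]_{i,j}.
\]
Each block maps $H^2$ into itself, by the invariance of $\cM$. Hence,
$X_k\in\RH$ and $\|X_k\|_\infty=\|\Psi_k\|_\infty<1$.

Define $Z_k(s)$ and $G_k(s)$ by \eqref{eq:cayley} and \eqref{eq:G}. The
Hermitian part of $Z_k$ is uniformly positive definite in $\re s>0$. So
$sG_k=(sM_k+Z_k+S_k/s)^{-1}$ belongs to $\RH$, and $G\in\cG_N$.

\emph{Step 5: Every controller for $G$ has cost at least $\gamma'$.} Let
$K$ stabilize $G$, with closed loop $F$ and weighted closed loop $T$. Use a
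tilde for conjugation by $\Theta$, as in $\tilde F=\Theta F\Theta^{-1}$.
The fixed data commute with $\Theta$. Therefore, $\tilde E$ is obtained by
substituting $\Psi_k$ for $X_k$ in $E$, and
\begin{equation}\label{eq:tilde}
\begin{aligned}
\tilde F&=(\tilde E-J_u\tilde KJ_v)^{-1},\\
\tilde T&=W_0+W_1\tilde FW_2 .
\end{aligned}
\end{equation}
Since $F$ is stable, $\tilde F$ preserves the vectors with components in
$\cM$.

The map $V^*$ depends only on Taylor coefficients up to degree $d$, so it
extends to functions analytic near $\lambda=0$. The identities
\eqref{eq:intertwine} extend to scalar functions of $\lambda$, to sums and
products, and to the inverses in \eqref{eq:cayley} and \eqref{eq:G}. These
inverses exist both near $\lambda=0$ and over $\cA_d$. Thus,
\begin{equation}\label{eq:VE}
V^*\tilde Eh=EV^*h,\qquad V^*W_ih=W_iV^*h ,
\end{equation}
where, for the rest of this step, $E$ denotes the matrix over $\cA_d$.

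We apply the disturbance $\xi=VI_b$. We split it into a part which the
sensors do not see and a part in $\cM$. Let $\chi$ be a real scalar
polynomial such that $\chi=1+O(\lambda^{d+1})$ and $\chi\tilde E$ has no
pole in the closed disc. It exists because $\tilde E$ is analytic at $0$.
Put
\[
a=\chi V(I-J_v^TJ_v)\alpha,\qquad g=W_2\xi-\tilde Ea .
\]
Both vectors have components in $H^2$, and $J_va=0$. By \eqref{eq:VE},
\[
V^*a=(I-J_v^TJ_v)\alpha,\qquad V^*g=EJ_v^TJ_v\alpha .
\]
The rows of $V^*g$ lie in $\cV_+$. So $g$, and hence $h=\tilde Fg$, have
components in $\cM$. From \eqref{eq:tilde} and $J_va=0$, we get
$\tilde F\tilde Ea=a$, and therefore
\[
\tilde FW_2\xi=a+h .
\]
Equation \eqref{eq:tilde} also gives $\tilde Eh-g=J_uc$, where
$c=J_u^T(\tilde Eh-g)$ is analytic at $0$. The rows of
$V^*c=J_u^T(EV^*h-V^*g)$ lie in $\cV_+$. By the definition of $\cV_+$, there
is a matrix $Q$ over $\cA_d$ with $V^*c=QJ_v\alpha$. It follows that
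\begin{align*}
V^*(a+h)&=V^*a+E^{-1}(V^*g+J_uQJ_v\alpha)\\
&=\alpha+E^{-1}J_uQJ_v\alpha=F_QW_2 .
\end{align*}
Thus, $\tilde T\xi$ has components in $H^2$ and $V^*\tilde T\xi=T_Q$. Since
$\Theta$ is unitary on the circle, \eqref{eq:hard} gives
\[
\gamma'|I_b|\le|T_Q|\le\|\tilde T\xi\|_{H^2}\le\|T\|_\infty|I_b| .
\]
Hence, $\gamma(G)\ge\gamma'$. Letting $\gamma'\uparrow\Gamma_d$ and then
$d\to\infty$, and combining with Steps 1 and 2, proves all the assertions.
\end{proof}

\begin{remark}\label{rem:regular}
Regularity is used only in Step 2. For arbitrary stable weights, each
$\Gamma_d$ is a lower bound for $\gamma^\star$ and the cost of each design
formula is an upper bound. The plant in Step 4 has $r=N$. If $r$ is fixed in
advance, Theorem~\ref{thm:main} gives a guaranteed cost, but we do not claim
that it is the least one.
\end{remark}

We now turn to the \emph{single loop}, by which we mean $l=m_1=1$,
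$M_1=\mu$, $S_1=\kappa$, $\sigma=1$ and
\[
E-J_uKJ_v=\begin{bmatrix}I&-G\\-K&I\end{bmatrix}.
\]
The weights are then the same in each of the $r$ channels. For
$\mu=\kappa=0$, the set $\cG_r$ contains all strictly proper, nonsingular
$r\times r$ NI plants. A value $\kappa>0$ imposes the DC gain bound
$G(0)\le I/\kappa$. There is only one symbol besides $\lambda$, and
$N=b(d+1)(d+2)/2$. By von Neumann's inequality, the formulas are the real
bounded analytic functions of two scalars $s,z$ in the open right half
plane, with the supremum norm.

It is convenient to replace $F$ by
\[
H=\diag(I,0)-F\diag(I,-I).
\]
Then \eqref{eq:affine} says that $H$ is a projection onto the graph of $G$:
\begin{equation}\label{eq:proj}
\begin{bmatrix}I&-G\end{bmatrix}H=0,\qquad
H\begin{bmatrix}G\\I\end{bmatrix}=\begin{bmatrix}G\\I\end{bmatrix}.
\end{equation}
We write $\mathcal{T}(s,H)$ for $T$ as an affine function of $H$. If $H_0$
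satisfies \eqref{eq:proj}, then so does
\[
\Phi(H_0,Y):=H_0+H_0Y(I-H_0)
\]
for every $Y$. Moreover, $\Phi(H_0,Y)=Y$ when $Y$ satisfies
\eqref{eq:proj}.

Finally, let $g_0(s)=1/(s^2+\kappa)$ and, with principal roots,
\begin{equation}\label{eq:p}
p(s,z)=s^{1/2}(\mu s+z)^{1/2}.
\end{equation}
Then $\re p>0$ and $(\mu s^2+sz+\kappa)^{-1}=g_0(p)$. Consequently, if
$H_0\in\RH$ belongs to any stabilizing controller for $g_0$, then
$H_0(p(s,z))$ defines a design formula.

\begin{theorem}\label{thm:rate}
Consider the single loop with $\mu=0$, $\kappa\ge0$ and regular weights.
\begin{enumerate}
\item $\gamma^\star$ is finite, and there is a constant $c_0$, depending only
on $\kappa$ and the weights, such that for $d\ge2$,
\[
\Gamma_d\le\gamma^\star\le\Gamma_d+c_0\Big(\frac{\ln d}{d}\Big)^{1/3}.
\]
\item No design formula is a rational function of $(s,z)$.
\end{enumerate}
\end{theorem}

\begin{proof}
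1) Fix $H_0$ as above. The design formula $H_0(p)$ shows that
$\gamma^\star<\infty$. Let $0<\delta\le1/2$. All constants implied below
depend only on $\kappa$ and the weights.

Apply Lemma~\ref{lem:realize} with $\gamma=\Gamma_d+\delta\le\gamma^\star+1$,
and let $H^{(d)}$ correspond to \eqref{eq:Fd}. Then $\|H^{(d)}\|=O(1)$. The
function
\[
R(s,z)=\mathcal{T}\big(s,\Phi(H_0(p),H^{(d)}(s,z))\big)-T^{(d)}(s,z)
\]
is $O(1)$ and has no terms of degree at most $d$. By the Schwarz lemma,
$R=O(\rho^{d+1})$ wherever $|\lambda(s)|,|\lambda(z)|\le\rho$. Here,
$\lambda(t)=(t-1)/(t+1)$.

We map the whole domain into such a set, while changing the weights and the
plant only slightly. Put
\[
p'=\frac{p+\delta}{1+\delta p},\qquad z_0=\frac{p'^2}{s}.
\]
Both $p'$ and $1/p'$ have real part at least $\delta$ and modulus at most
$1/\delta$. Also, $\arg p'$ lies between $0$ and $\arg p$. Hence,
$2\arg p'-\arg s$ lies between $-\arg s$ and $\arg z$, so $\re z_0>0$. Define
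\begin{align*}
1/s'&=(s+\delta^2p')^{-1}+\delta^2/p',\\
z'&=(1/z_0+\delta^2/p')^{-1}+\delta^2p' .
\end{align*}
Then $s'z'=p'^2$, so $p(s',z')=p'$.

Each right side above is a sum $t=t_1+t_2$ in which $\re(1/t_1)$,
$\re(1/t_2)$ and $\re t_2$ are at least $\delta^3$. Therefore,
$\re t\ge\delta^3\max(1,|t|^2/2)$, and
\[
1-|\lambda(t)|^2=\frac{4\re t}{|1+t|^2}\ge\frac{2\delta^3}{3}.
\]
As $\lambda(1/t)=-\lambda(t)$, we obtain
$|\lambda(s')|,|\lambda(z')|\le1-\delta^3/3$.

The function $\lambda$ is $2$-Lipschitz in the right half plane. Since
$|\delta^2p'|$ and $|\delta^2/p'|$ are at most $\delta$, this gives
$|\lambda(s')-\lambda(s)|\le4\delta$. In addition,
$\lambda(p')=\lambda(p)(1-\delta)/(1+\delta)$. Elements of $\RH$ are
Lipschitz in $\lambda$, so $W_i(s')-W_i(s)$ and $H_0(p')-H_0(p)$ are
$O(\delta)$.

Now $H^\sharp(s,z)=\Phi(H_0(p),H^{(d)}(s',z'))$ is real, bounded and
analytic, and it satisfies \eqref{eq:proj} exactly. It therefore defines a
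design formula, and
\[
\mathcal{T}(s,H^\sharp)=T^{(d)}(s',z')+R(s',z')+O(\delta).
\]
Its cost is at most $\Gamma_d+O(\delta)+O(e^{-d\delta^3/3})$. For large $d$,
take $\delta=(3\ln d/d)^{1/3}$. The finitely many remaining values of $d$
are covered by increasing $c_0$.

2) Suppose that $H(s,z)$ is rational and defines a design formula. Expand
\[
H(s,v/s)=s^\nu h(v)+O(s^{\nu+1})
\]
at $s=0$, with $h$ rational and not identically zero. For
$v\notin(-\infty,0]$, the points $s=t\sqrt v$, $z=\sqrt v/t$ lie in the domain
for all $t>0$. At these points, $H$ is bounded and has trace one. Letting
$t\to0$, for all but finitely many such $v$, gives $\nu=0$, $\tr h(v)=1$ and
$\|h(v)\|\le\|H\|$. A rational function which is bounded on a dense subset
of $\mathbb{C}$ is constant. By \eqref{eq:proj}, the constant matrix $h$
fixes $(1,v+\kappa)^T$ for all these $v$. So $h=I$, which contradicts
$\tr h=1$.
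\end{proof}

Thus, in this case, $\gamma^\star$ is determined to accuracy $\epsilon$ by one
LMI of size polynomial in $1/\epsilon$, and the proof constructs a formula
which is $\epsilon$-optimal. Part 2 shows that no fixed controller, and no
controller built from a rational filter and finitely many copies of the
plant model, has finite cost in the sense of Definition~\ref{def:formula}.
The obstruction lies at $s=0$, where the passage from NI to PR systems is
singular.

For constant weights, \eqref{eq:p} already gives the exact value. It also
applies to the LQG cost
\[
J(G)=\inf_{K\ \mathrm{stabilizing}}\|W_1(F-I)W_2\|_2^2 ,
\]
where $W_1,W_2$ are constant, positive definite, diagonal $2\times2$
matrices. Here, $W_1$ weights position and control force, $W_2$ scales white
sensor and force noise, and $\|\cdot\|_2$ is the $H_2$ norm of the half
plane.

\begin{theorem}\label{thm:mode}
Consider the single loop with $\mu,\kappa\ge0$, and let
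$g_0(s)=1/(s^2+\kappa)$.
\begin{enumerate}
\item For constant weights, regular or not, $\gamma^\star=\gamma(g_0)$.
\item If $G\in\cG_r$ and $M_G>0$, then
\[
J(G)\le J(g_0)\,\tr M_G^{-1/2}.
\]
Equality holds for $G=(s^2M+\kappa I)^{-1}$ with $M>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
1) For constant weights, the cost of $H_0(p)$ is at most that of $H_0$. So
$\gamma^\star\le\gamma(g_0)$ by Remark~\ref{rem:regular}. Conversely,
$1/((\mu+1)s^2+\kappa)$ belongs to $\cG_1$ and differs from $g_0$ only by a
change of time scale.

2) The matrix $L(s)=(G(s)^{-1}-\kappa I)/s$ is $sM_G$ plus a PR matrix. Its
Hermitian part is therefore positive definite in $\re s>0$. Put
$p(s)=s^{1/2}L(s)^{1/2}$. Applying von Neumann's inequality to
$z\mapsto\lambda(s^{1/2}z^{1/2})$ shows that $p+p^*\ge0$. Moreover,
$G=(p^2+\kappa I)^{-1}$, and $p(t)/t\to M_G^{1/2}$ as $t\to+\infty$.

Take a stabilizing controller for $g_0$ with projection $H_0$ and strictly
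proper weighted closed loop $T_0=C_c(sI-A_c)^{-1}B_c$, where $A_c$ is
Hurwitz. Then $H=H_0(p(s))$ is a real $H_\infty$ solution of
\eqref{eq:proj}. Its weighted closed loop is $T=(C_c\otimes I)\Xi$, where
\[
\Xi=(I\otimes p-A_c\otimes I)^{-1}(B_c\otimes I).
\]
Let $Y_c\ge0$ solve $Y_cA_c+A_c^TY_c+C_c^TC_c=0$, and define the analytic
function $\varphi(s)=\tr\big((B_c^TY_c\otimes I)\Xi(s)\big)$. Substituting
$B_c\otimes I=(I\otimes p-A_c\otimes I)\Xi$ gives
\begin{align*}
2\re\varphi&=\tr T^*T+\tr\Xi^*\big(Y_c\otimes(p+p^*)\big)\Xi\\
&\ge\tr T^*T .
\end{align*}
Also, $t\varphi(t)\to\|T_0\|_2^2\tr M_G^{-1/2}$ as $t\to+\infty$. A
nonnegative harmonic function dominates the Poisson integral of its boundary
values. So, for $\epsilon,t>0$,
\[
t\re\varphi(\epsilon+t)\ge\frac1{2\pi}\int_{\mathbb{R}}
\frac{t^2\,\tr(T^*T)(\epsilon+j\omega)}{t^2+\omega^2}\,d\omega .
\]
Letting $t\to\infty$ yields $\|T\|_2^2\le\|T_0\|_2^2\tr M_G^{-1/2}$.

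To obtain rational controllers, let $H_1$ belong to a strictly proper
stabilizing controller for $G$. Then $H-H_1\in H_2$ and
$H=\Phi(H_1,H-H_1)$. Approximate $H-H_1$ in $H_2$ by strictly proper
$Y\in\RH$. By Lemma~\ref{lem:rational}, each $\Phi(H_1,Y)$ belongs to a
stabilizing controller, and the costs tend to $\|T\|_2^2$. This proves the
inequality.

If $G=(s^2M+\kappa I)^{-1}$, an orthogonal change of channels gives $r$
independent scalar problems. By a change of time scale, the one with mass $m$
has cost $m^{-1/2}J(g_0)$. Hence, equality holds.
\end{proof}

\section{Illustrative Example}
\label{sec:example}

To illustrate a frequency dependent design, consider loop shaping with
approximate integral action in the single loop with $\mu=\kappa=0$. Let
$a(s)$ be a scalar PR weight with $a,1/a\in\RH$, such as
$a(s)=(s+1)/(s+\epsilon)$. Put $\Lambda=\diag(a,1)$ and
$T=\Lambda H\Lambda^{-1}$. This is the normalized coprime factor criterion of
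\cite{glover1989} for the shaped plant $aG$, and the weights are regular.

The function $q(s,z)=s^{1/3}z^{1/3}a(s)^{-1/3}$ has positive real part and
satisfies $a/(sz)=q^{-3}$. Hence, if $H_3$ belongs to a stabilizing
controller for $1/s^3$, then $\Lambda^{-1}H_3(q)\Lambda$ defines a design
formula of cost at most $\|H_3\|_\infty$. For a chain of three integrators,
the control and filter Riccati equations both have the stabilizing solution
\[
\begin{bmatrix}2&2&1\\2&3&2\\1&2&2\end{bmatrix},
\]
whose largest eigenvalue is $3+2\sqrt2$. By \cite{glover1989},
$\inf\|H_3\|_\infty^2=1+(3+2\sqrt2)^2$. Theorem~\ref{thm:main} now gives
\[
\gamma(G)\le\sqrt{18+12\sqrt2}\approx5.91
\]
for every strictly proper, nonsingular NI plant and every such weight.

No smaller constant serves all these weights. Indeed, take $G=1/s^2$ and
$a=(\epsilon s+1)/(s+\epsilon)$, so that $aG\to1/s^3$ as $\epsilon\to0$. By
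Montel's theorem and Lemma~\ref{lem:rational}, a smaller constant would also
be achievable for $1/s^3$.

For the LQG problem with unit weights, the optimal controller for $1/s^2$ is
\[
K_0(s)=-\frac{2\sqrt2\,s+1}{s^2+2\sqrt2\,s+4},
\]
with cost $6\sqrt2$. Attaching a second unit mass through a spring of
stiffness $k$ gives
\[
G(s)=\frac{s^2+k}{s^2(s^2+2k)},\qquad M_G=1 .
\]
By the proof of Theorem~\ref{thm:mode}, the controller $K_0(G(s)^{-1/2})$
gives a stable closed loop of cost at most $6\sqrt2$ for every $k>0$, and
rational controllers approach its cost. The same bound holds for any number
of attached masses, springs and dampers.

\section{Conclusion}
\label{sec:conclusion}

For regular weights and an unrestricted number of channels, the worst optimal
$H_\infty$ cost of an interconnection of strictly proper, nonsingular NI
subsystems equals the cost of the best design formula, and is the limit of a
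sequence of LMI problems. Subsystems with at most a simple pole at the origin
suffice to approach it. For a single loop with equal weights in the channels,
a convergence rate was obtained in the absence of a mass bound, and the
hardest plant was identified for constant weights. The exact value for a fixed
number of channels, the case of nonregular dynamic weights, and a convergence
rate for general interconnections remain open.

\end{document}
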